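\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\EOC}{\mathrm{EOC}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Risk}{\mathcal{R}}

\title{On the Sample Complexity of Deep Bayesian Networks\\ On and Off the Edge of Chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The usual advice for a very deep feedforward network is to draw its weights on the `edge of chaos', where the correlation between two inputs degenerates at a polynomial rather than an exponential rate. This advice rests on properties of untrained networks of infinite width. We show that the edge of chaos governs learning itself, at finite width. Consider a Bayesian network with a Tanh-like activation function, a fixed width, depth $L$ and the standard Gaussian prior. We prove that the number of samples it needs to learn any given non-constant continuous function is of order $\lambda^2L+\log L$, where $\lambda$ is the Lyapunov exponent of the initialization. This number is therefore linear in the depth in both the ordered and the chaotic phase, and logarithmic on the edge of chaos. On the edge, the tempered posterior adaptively attains minimax rates up to logarithmic factors, even when the depth is exponential in a power of the sample size $n$. Finally, if the weight and bias variances are themselves given a prior and $\log L\ll n\ll L$, their posterior concentrates on the edge of chaos, whichever non-constant function is being learned.
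\end{abstract}

\section{Introduction}

Whether a very deep network learns depends strongly on the variances $(\sigma_b^2,\sigma_w^2)$ with which its biases and weights are drawn. \citet{poole} and \citet{schoenholz} showed that a random network of infinite width has an ordered phase and a chaotic phase, and the latter observed that training succeeds at large depth only near their common boundary, the edge of chaos. \citet{hayou18,hayou19} proved that correlations converge at a polynomial rate on this boundary, and identified activation functions, such as Tanh, for which the convergence is slower than for ReLU. They concluded that a Bayesian network needs both such an activation function and variances on the edge of chaos in order to have a rich prior.

These results describe a typical draw of the weights, which is not enough to settle the question. A typical very deep network is nearly constant on the edge of chaos too, and a posterior distribution can be carried by draws that are far from typical. Later work has studied prediction at infinite width, where the network is a kernel method \citep{lee,xiao}, priors with depth proportional to width \citep{haninnica,lnr}, and posteriors of weakly nonlinear networks \citep{haninzlokapa}. Near-minimax contraction rates are known for Bayesian networks whose depth is constant or grows slowly with the sample size \citep{polson,kong,castillo}, and the edge of chaos plays no role in them. We know of no earlier result that determines how the sample complexity of a nonlinear network of finite width depends on its depth and its initialization.

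We make two contributions. The first is to determine this dependence for Tanh-like activation functions. Our main result (Proposition~\ref{prop:main}) shows that, at a fixed width, the number of samples needed to learn a non-constant function is of order
\[
\lambda^2L+\log L ,
\]
where $L$ is the depth and $\lambda$ is the Lyapunov exponent of the initialization, which vanishes on the edge of chaos. The bounds match up to constants uniformly across the transition, and they concern the posterior over all the weights, with no Gaussian process approximation. The second contribution is to draw the consequences for the selection of an initialization. On the edge of chaos, a network can be vastly deeper than the sample is large and still converge at a near-minimax rate (Proposition~\ref{prop:rate}). Moreover, the edge need not be known in advance, because the posterior finds it (Proposition~\ref{prop:select}). The proofs are collected in the Supplementary Material.

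\section{On random networks of finite width and their stability}

\subsection{Setup and notations}

We consider a fully connected network with $L\ge2$ hidden layers of width $N\geq2$ and a scalar output. An input $a\in[-1,1]^d$ is propagated by $h^0(a)=a$ and
\[
h^l(a)=\phi\big(W^lh^{l-1}(a)+B^l\big),\quad 1\le l\le L,\qquad f(a)=W^{L+1}h^L(a)+B^{L+1}.
\]
The parameters $W^l_{ij}\sim\mathcal N(0,\sigma_w^2/N_{l-1})$ and $B^l_i\sim\mathcal N(0,\sigma_b^2)$ are independent, with $N_0=d$ and $N_l=N$ for $1\le l\le L$. We write $\Pi_\theta$ for their law, where $\theta=(\sigma_b,\sigma_w)$ ranges over an arbitrary fixed compact rectangle $\Theta\subset(0,\infty)^2$.

\begin{definition}
An activation function $\phi$ is Tanh-like if it is real analytic, odd, bounded and concave on $[0,\infty)$, with $\phi'(0)=1$ and $|\phi''|\le\kappa\phi'$ for some $\kappa>0$.
\end{definition}

Tanh and Arctan, the two examples given by \citet{hayou18} for their bounded class, are Tanh-like. Unless stated otherwise, $\phi$ is Tanh-like. The hidden layers then take values in $\mathcal H=[-M,M]^N$, where $M=\sup|\phi|$.

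We observe $n\ge1$ independent pairs $(X_i,Y_i)$ with
\[
Y_i=f_0(X_i)+\xi_i,\qquad X_i\sim\mu,\qquad \xi_i\sim\mathcal N(0,1)\ \text{independent of }X_i .
\]
Here $|f_0|\le1$, and $\mu$ has a bounded density on $[-1,1]^d$. For a fixed $\alpha\in(0,1]$, the posterior associated with a prior $\Pi$ is
\[
d\Pi_n\propto e^{-\alpha\mathcal L_n}\,d\Pi,\qquad \mathcal L_n=\frac12\sum_{i=1}^n\big(Y_i-f(X_i)\big)^2 .
\]
It is the ordinary posterior if $\alpha=1$, and a tempered posterior if $\alpha<1$. Let $\bar f$ be $f$ clipped to $[-1,1]$. We predict with $\hat f=\int\bar f\,d\Pi_n$, whose risk is $\Risk=\E\|\hat f-f_0\|_\mu^2$, where $\|\cdot\|_\mu$ is the norm of $L^2(\mu)$. The best constant prediction has risk $\Var_\mu(f_0)$.

The letters $c,C$ denote positive constants that may change from line to line. They may depend on $\phi,N,d,\Theta,\mu$ and $\alpha$, but never on $\theta$, $L$, $n$ or $f_0$.

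\subsection{Limiting behaviour of a small perturbation}

At infinite width, the variance of the pre-activations converges to the fixed point $q$ of $F(x)=\sigma_b^2+\sigma_w^2\E[\phi(\sqrt xZ)^2]$, where $Z\sim\mathcal N(0,1)$. The edge of chaos is the curve on which $\chi_1=\sigma_w^2\E[\phi'(\sqrt qZ)^2]$ equals $1$. At finite width, $\chi_1$ is replaced by a Lyapunov exponent. Let $J_l(h)$ be the Jacobian at $h\in\mathcal H$ of $l$ consecutive layers with $N$ inputs and $N$ outputs.

\begin{prop}\label{prop:lyap}
(i) The limit $\lambda_N(\theta)=\lim_{l\to\infty}l^{-1}\E\log|J_l(h)u|$ exists, does not depend on $h\in\mathcal H$ or on the unit vector $u$, and is Lipschitz on $\Theta$.\\
(ii) For every $\theta$, $\lambda_N(\theta)\to\frac12\log\chi_1$ as $N\to\infty$. For every $\sigma_b>0$ and every sufficiently large $N$, the function $\sigma_w\mapsto\lambda_N(\sigma_b,\sigma_w)$ takes both signs, and hence has a zero.
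\end{prop}

\begin{definition}
The Edge of Chaos at width $N$ is $\EOC_N=\{\theta:\lambda_N(\theta)=0\}$. The ordered and chaotic phases are the sets $\{\lambda_N<0\}$ and $\{\lambda_N>0\}$. Writing $\lambda=\lambda_N(\theta)$, the price of depth is
\[
\Omega=\lambda^2L+\log L .
\]
\end{definition}

{\it Remark:} This notion of criticality is not new. The idea of removing the drift of the logarithm of a signal goes back to \citet{sussillo}, and \citet{kogler} develop it rigorously for leaky ReLU networks. \citet{caesar} treats the logarithm of the distance between two inputs as a random walk, and locates $\EOC_N$ for Tanh by an expansion in $1/N$ and by simulation. For stochastic flows, the link between the sign of the Lyapunov exponent and the motion of two points is classical \citep{baxendale,dolgopyat}.

\section{Learning on and off the Edge of Chaos}

\subsection{The prior mass of a non-constant function}

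We first show that a draw from the prior is unlikely to be correlated with any fixed function.

\begin{prop}\label{prop:forget}
For all $\theta\in\Theta$, all $L\geq2$ and all measurable $f_0$ with $|f_0|\le1$,
\[
\int\Cov_\mu(\bar f,f_0)^2\,d\Pi_\theta\le Ce^{-c\Omega}.
\]
\end{prop}

The reason depends on the phase. In the ordered phase and on the edge, the output is nearly constant. In the chaotic phase, the joint law of the outputs at two distinct inputs forgets what these inputs were.

The next result shows that the exponent $\Omega$ has the right order, and that every continuous function is available at this price. For $\beta>0$ and $1\le k\le d$, let $\mathcal F(\beta,k)$ be the class of functions $f_0(a)=g_0(Ua)$, where $U$ is a linear map sending $[-1,1]^d$ into $[-1,1]^k$ and $g_0$ is in the unit ball of the H\"older space $C^\beta([-1,1]^k)$.

\begin{prop}\label{prop:rich}
Let $N\ge d+6$, let $f_0$ be continuous with $|f_0|\le1$, and let $\epsilon\in(0,1]$. There is $K=K(f_0,\epsilon)$ such that, for all $\theta\in\Theta$ and all $L\ge K$,
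\[
\Pi_\theta\big(\|f-f_0\|_\infty\le\epsilon\big)\ge e^{-K-C\Omega}.
\]
If $f_0\in\mathcal F(\beta,k)$, then $N\ge k+6$ suffices and one can take $K=C_\beta\,\epsilon^{-k/\beta}\log^3(2/\epsilon)$.
\end{prop}

On $\EOC_N$ the prior mass of a small ball around a non-constant function thus decays polynomially in $L$, and elsewhere it decays exponentially. The networks used in the proof compute the target in their first layers and shrink it to a tiny amplitude, at which the following layers act almost linearly. The logarithm of the amplitude then moves like a random walk with drift $\lambda$. The target survives if this walk stays low and returns close to its starting level near the end. Apart from mild regularity conditions, nothing else is asked of the intermediate layers. Prescribing their weights, as in the usual prior mass arguments, would cost at least a constant per layer.

\subsection{The number of samples}

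\begin{prop}[Main Result]\label{prop:main}
Let the prior be $\Pi_\theta$ with $\theta\in\Theta$.\\
(i) For every measurable $f_0$ with $|f_0|\le1$,
\[
\Risk\ge\Var_\mu(f_0)-\frac{Cn}{\Omega}.
\]
(ii) Under the assumptions of Proposition~\ref{prop:rich}, for all $L\geq K$,
\[
\Risk\le C\Big(\epsilon^2+\frac{K+\Omega}n\Big)\quad\text{if }\alpha<1,\qquad
\Risk\le C\Big(\epsilon^2+\frac{K+\Omega}n\Big)^{1/2}\quad\text{if }\alpha=1 .
\]
Consequently, let $N\ge d+6$, let $f_0$ be continuous, and let $0<\Risk_0<\Var_\mu(f_0)$. For all sufficiently large $L$, the smallest sample size $n^*$ for which $\Risk\le\Risk_0$ satisfies
\[
n^*\asymp\lambda_N(\theta)^2L+\log L,
\]
with constants that do not depend on $L$ or on $\theta\in\Theta$.
\end{prop}

If $n\ll\Omega$, the network does asymptotically no better than a constant, even when $f_0$ is linear. If $n\gg\Omega$ and $L\to\infty$, it learns every continuous function. Equivalently, $n$ samples support a depth of order $n$ off the edge of chaos, and a depth exponential in $n$ on it. The formula also gives the accuracy with which the initialization must be tuned: the logarithmic regime is exactly $|\lambda|\lesssim\sqrt{\log L/L}$.

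{\it Remark:} Part (i) also holds when $\Pi_n$ is replaced by the law of the weights after running, for any fixed time, a Markov dynamics that starts from $\Pi_\theta$ and leaves $\Pi_n$ invariant. An example is the Langevin diffusion, that is, gradient flow with weight decay and noise. For such dynamics, longer training cannot make up for a poor initialization.

\medskip\noindent{\bf Example: ReLU and Hard-Tanh.} For these two activation functions, each layer after the first is constant with a probability bounded away from zero. This is the `dying ReLU' effect of \citet{lu}. It implies at once that (i) holds with $L$ in place of $\Omega$ (see Section~\ref{app:post}). No fixed choice of $(\sigma_b,\sigma_w)$ in $(0,\infty)^2$ then gives a logarithmic price. The advantage of Tanh over ReLU and Hard-Tanh, which \citet{hayou18} measured through the correlation function, thus becomes an exponential gap in sample size (Table~\ref{tab}).

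\begin{table}[h]
\centering
\caption{Samples needed to learn a non-constant function at fixed width and large depth $L$}\label{tab}
\begin{tabular}{lll}
\toprule
Activation function & Initialization & $n^*$\\
\midrule
Tanh-like & ordered phase & $\asymp L$\\
Tanh-like & $\EOC_N$ & $\asymp\log L$\\
Tanh-like & chaotic phase & $\asymp L$\\
ReLU, Hard-Tanh & any & $\gtrsim L$\\
\bottomrule
\end{tabular}
\end{table}

The price of depth is added to the complexity of the target and does not multiply it. This gives near-optimal rates over a very large range of depths.

\begin{prop}\label{prop:rate}
Let $\alpha<1$ and $N\ge k+6$. For all sufficiently large $n$, all $L\ge n$ and all $\theta\in\Theta$,
\[
\sup_{f_0\in\mathcal F(\beta,k)}\Risk\le C_\beta\Big(\frac{\log^3n}{n}\Big)^{\frac{2\beta}{2\beta+k}}+C\,\frac{\lambda^2L+\log L}{n}.
\]
\end{prop}

When $\mu$ is uniform, no estimator has a worst-case risk of smaller order than $n^{-2\beta/(2\beta+k)}$, even if $U$ is a known coordinate projection \citep{stone}. On $\EOC_N$ this rate is attained up to a logarithmic factor for every depth between $n$ and $\exp(n^{k/(2\beta+k)})$, with a prior that uses neither $\beta$ nor $U$.

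\subsection{Selection of the initialization by the data}

We have no closed form for $\EOC_N$, but none is needed. It is enough to treat $\theta$ as a hyperparameter.

\begin{prop}\label{prop:select}
Assume that $\Theta$ meets $\EOC_N$. Draw $\theta$ from a fixed density bounded away from zero on $\Theta$, and then draw the weights from $\Pi_\theta$.\\
(i) The bounds of Propositions~\ref{prop:main}(ii) and~\ref{prop:rate} hold with $\log L$ in place of $\Omega$.\\
(ii) Let $N\ge d+6$ and let $f_0$ be continuous with $\Var_\mu(f_0)>0$. If $L\to\infty$ and $n/\log L\to\infty$, then $\Risk\to0$ and
\[
\E\,\Pi_n\Big(|\lambda_N(\theta)|>\sqrt{n/L}\Big)\to0 .
\]
If in addition $n/L\to0$, the posterior of $\theta$ concentrates on every neighbourhood of $\EOC_N$.
\end{prop}

\citet{lee} found empirically, at infinite width, that the best variances for deep networks lie near the critical line. Proposition~\ref{prop:select} shows that at finite width Bayes' rule selects this line, for every non-constant continuous target.

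\section{Conclusion and Discussion}

We have shown that the edge of chaos is the set of initializations for which depth is almost free in terms of data. This confirms the recommendation of \citet{hayou18} for Bayesian networks and makes precise in what sense the resulting prior is rich. It is still concentrated on nearly constant functions, but it gives polynomial mass to a neighbourhood of every continuous function, and a logarithmic number of observations overcomes this handicap.

Our results have three limitations. They concern a fixed width, and we have not tracked how the constants depend on it, so they do not describe the regime in which $L$ and $N$ are comparable. They concern posterior distributions, and make no claim about the running time of gradient descent or of a sampler. Finally, the proofs use the boundedness of $\phi$, so Swish and ELU are not covered. It would also be interesting to find the exact exponent of the polynomial decay on $\EOC_N$, and to know whether the ordinary posterior attains the rate of Proposition~\ref{prop:rate}.

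\newpage
\appendix
\section{Proofs}

This supplementary material proves the propositions in the order in which they were stated. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $t_\pm=\max(\pm t,0)$, and $\nu(G)$ for $\int G\,d\nu$. A Tanh-like function satisfies
\[
0<\phi'\le1,\qquad|\phi''|\le\kappa,\qquad e^{-\kappa|t|}\le\frac{\phi'(x+t)}{\phi'(x)}\le e^{\kappa|t|},\qquad\phi(t)=t+O(|t|^3).
\]

\subsection{Propagation of two inputs: proof of Proposition~\ref{prop:lyap}}

A \emph{state} is a triple $\omega=(h,u,r)$ with $h\in\mathcal H$, $|u|=1$ and $0\le r\le R:=2\max(M\sqrt N,\sqrt d)$. For $r>0$ it represents the pair of points $(h,h+ru)$. For $r=0$ it represents a point and a tangent direction. We write $x=(h,u)$. Given a layer $(W,B)$, set
\[
y=Wh+B,\qquad z=Wu,\qquad\Delta_r=\int_0^1\phi'(y+trz)\odot z\,dt ,
\]
where $\odot$ is the coordinatewise product. The next state is $\omega'=(\phi(y),\Delta_r/|\Delta_r|,r|\Delta_r|)$.

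The pairs $(y_i,z_i)$ are i.i.d.\ centred Gaussian, with variances $\sigma_b^2+\sigma_w^2|h|^2/N$ and $\sigma_w^2/N$ and covariance $\sigma_w^2h\cdot u/N$. This covariance matrix is bounded, is Lipschitz in $(x,\theta)$, and has determinant at least $\sigma_b^2\sigma_w^2/N$. The density of $(y,z)$ therefore satisfies
\begin{equation}\label{eq:dens}
\begin{gathered}
ce^{-C(|y|^2+|z|^2)}\le p_{x,\theta}(y,z)\le Ce^{-c(|y|^2+|z|^2)},\\
|p_{x,\theta}-p_{\tilde x,\tilde\theta}|(y,z)\le C\big(|x-\tilde x|+|\theta-\tilde\theta|\big)e^{-c(|y|^2+|z|^2)} .
\end{gathered}
\end{equation}
Given $y$, the vector $z$ is Gaussian with covariance $\varsigma^2I$, where $\varsigma\ge c$. We also have
\begin{equation}\label{eq:delta}
ce^{-\kappa|y|}\min(|z|,1)\le|\Delta_r|\le|z|,\qquad
\Big|\log\frac{|\Delta_r|}{|\Delta_0|}\Big|+\Big|\frac{\Delta_r}{|\Delta_r|}-\frac{\Delta_0}{|\Delta_0|}\Big|\le Cr|z| .
\end{equation}
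Indeed, the $i$th coordinate of $\Delta_r$ has modulus at least $e^{-\kappa|y_i|}(1-e^{-\kappa R|z_i|})/(\kappa R)$, and its ratio to the $i$th coordinate of $\Delta_0$ lies between $e^{-\kappa r|z|}$ and $e^{\kappa r|z|}$. Conditioning on $y$ in the first bound gives
\begin{equation}\label{eq:small}
\Prob(|\Delta_r|\le t)\le C\,\E\big[(te^{\kappa|y|})^N\big]\le Ct^N,\qquad t>0 .
\end{equation}
The same argument proves \eqref{eq:small} for the first layer, whose input has dimension $d$.

\medskip\noindent{\bf Proof of (i).} For $r=0$, the next pair $x'$ is a fixed function of $(y,z)$. By \eqref{eq:dens}, its transition kernel $P_0(x,\cdot)$ dominates a nonzero measure that does not depend on $x$ or $\theta$. By Doeblin's theorem, $P_0$ has a unique invariant law $\pi$, and $\|P_0^l(x,\cdot)-\pi\|_{TV}\le Ce^{-cl}$. By \eqref{eq:dens} and \eqref{eq:delta}, the function $\ell(x)=\E\log|\Delta_0|$ is bounded and Lipschitz in $(x,\theta)$. Since $\E\log|J_l(h)u|=\sum_{i<l}P_0^i\ell(x)$, the limit exists and equals $\lambda=\pi(\ell)$. In particular $|\lambda|\le C$.

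The function $\psi=\sum_{i\ge0}(P_0^i\ell-\lambda)$ is bounded by $C$ and solves
\begin{equation}\label{eq:poisson}
\psi=\ell-\lambda+P_0\psi .
\end{equation}
By \eqref{eq:dens} and \eqref{eq:poisson}, it is $C$-Lipschitz in $x$. Let tildes refer to a second parameter $\tilde\theta$. Integrating \eqref{eq:poisson} against $\tilde\pi$ gives $\tilde\lambda-\lambda=\tilde\pi(\tilde\ell-\ell)+\tilde\pi(\tilde P_0\psi-P_0\psi)$, which is $O(|\tilde\theta-\theta|)$ by \eqref{eq:dens}. \qed

\medskip\noindent{\bf Proof of (ii).} Since $0\le t\phi(t)\phi'(t)\le\phi(t)^2$, we have $0\le xF'(x)<F(x)$. Thus $F$ is nondecreasing and $F(x)/x$ decreases strictly from $\infty$ to $0$. It follows that $F$ has a unique fixed point $q$, which attracts every orbit, and that $F'(q)<1$. Gaussian integration by parts and $\phi\phi''\le0$ give $F'(q)\le\chi_1$. Hence $F'(q)^2<\chi_1$.

Let $Q$ be the variance of $y_i$ and let $\varrho$ be the correlation of $y_i$ and $z_i$. Then $\sigma_b^2\le Q\le\sigma_b^2+\sigma_w^2M^2$ and $\varrho^2\le1-\sigma_b^2/Q$. For $r=0$, the pair $(Q,\varrho)$ is a Markov chain on this compact set, which does not depend on $N$. By Chebyshev's inequality, as $N\to\infty$,
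\[
Q'\to F(Q),\quad|\Delta_0|^2\to\chi(Q,\varrho):=\sigma_w^2\E\big[\phi'(\sqrt QZ)^2(1-\varrho^2+\varrho^2Z^2)\big],\quad
\varrho'\to\frac{\varrho\sqrt Q\,F'(Q)}{\sqrt{F(Q)\chi(Q,\varrho)}}
\]
in probability, uniformly in $(Q,\varrho)$. Any weak limit of the stationary laws is thus invariant under this continuous map, so it is carried by $\{Q=q\}$. The Cauchy--Schwarz inequality gives $F'(q)^2\le\sigma_w^2\E[Z^2\phi'(\sqrt qZ)^2]$, so $\chi(q,\varrho)\ge(1-\varrho^2)\chi_1+\varrho^2F'(q)^2$. On $\{Q=q\}$, the limiting map therefore multiplies $\varrho^2/(1-\varrho^2)$ by at most $F'(q)^2/\chi_1<1$. Hence the stationary laws converge to the point mass at $(q,0)$.

Now $|\Delta_0|^2$ is an average of the $N$ variables $N\phi'(y_i)^2z_i^2$. Its logarithm lies between the average of their logarithms and their average, and both are bounded in $L^2$ uniformly in $N$. So $\ell\to\frac12\log\chi$ uniformly, and $\lambda_N\to\frac12\log\chi(q,0)=\frac12\log\chi_1$.

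Finally, fix $\sigma_b$. We have $\chi_1\le\sigma_w^2$. Since $\sigma_b^2\le q\le\sigma_b^2+\sigma_w^2M^2$ and $\sqrt q\,\E[\phi'(\sqrt qZ)^2]$ is nondecreasing in $q$, we also have $\chi_1\to\infty$ as $\sigma_w\to\infty$. Thus $\lambda_N$ takes both signs for large $N$, and it has a zero by continuity. \qed

\subsection{Upper bound on the prior mass: proof of Proposition~\ref{prop:forget}}

For a state with $r>0$, define $s=-\log r-\psi(x)-A$, where the constant $A$ is fixed below. Large values of $s$ correspond to close points. In one layer, $s$ increases by
\[
\delta=-\log|\Delta_r|-\psi(x')+\psi(x),
\]
an expression that also makes sense for $r=0$.

\begin{lemma}\label{lem:inc}
Uniformly in the state and in $\theta\in\Theta$:\\
(a) $|\E\delta+\lambda|\le Cr$;\\
(b) $\delta_-\le C+\log(1+|z|)$, and $\Prob(\delta\ge t)\le Ce^{-Nt}$ for all real $t$;\\
(c) for each $t$, $\Prob(\delta\ge t)$ is bounded away from zero.\\
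In particular $\E e^{|\delta|}\le C$ and $\Var(\delta)\ge c$.
\end{lemma}

\begin{proof}
For $r=0$, (a) is \eqref{eq:poisson}. Replacing $0$ by $r$ changes $\delta$ by at most $Cr|z|$, by \eqref{eq:delta} and because $\psi$ is Lipschitz. Part (b) follows from $|\Delta_r|\le|z|$ and \eqref{eq:small}. Part (c) follows from $|\Delta_r|\le|z|$ and the lower bound in \eqref{eq:dens}. The variance bound is (c) with $t=1+\sup|\E\delta|$.
\end{proof}

Let $p_0>0$ be a lower bound for $\Prob(\delta\ge1)$. If $g$ is convex and differentiable, then $g(s+\delta)-g(s)-g'(s)\delta$ is nonnegative, and it is nondecreasing for $\delta\ge0$. Since $r\le Ce^{-A-s}$, we get
\[
\E g(s')-g(s)\ge-\lambda g'(s)-Ce^{-A-s}|g'(s)|+p_0\{g(s+1)-g(s)-g'(s)\},
\]
where $C$ and $p_0$ do not depend on $A$. We apply this to $g_1$, $g_2$ and $-g_3$, where
\[
g_1(s)=s_+^2,\qquad g_2(s)=s_++e^{-s_+},\qquad g_3(s)=s-e^{-s}.
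\]
For $s\ge0$, the expression in braces equals $1$, $e^{-s-1}$ and $e^{-s-1}$ respectively. We fix $A$ so large that, in all three cases and for all $s\ge0$, the middle term is at most half of the last one in modulus. From now on constants may depend on $A$, and every state has $s\ge-C$. If $s<0$, then $g_1$ and $g_2$ are at their minimum, while $\Prob(s'\ge1)\ge c$ by Lemma~\ref{lem:inc}(c). Altogether,
\begin{align}
\E g_1(s')-g_1(s)&\ge c-C\lambda^2g_1(s)&&\text{for all states},\label{eq:g1}\\
\E g_2(s')-g_2(s)&\ge c|\lambda|&&\text{for all states, if }\lambda<0,\label{eq:g2}\\
\E g_3(s')-g_3(s)&\le-\lambda&&\text{for }s\ge0,\text{ if }\lambda>0.\label{eq:g3}
\end{align}
For \eqref{eq:g1} we used $2|\lambda|s\le p_0/4+4\lambda^2s^2/p_0$. For \eqref{eq:g2} we used that $(1-e^{-s})|\lambda|+ce^{-s}\ge\min(|\lambda|,c)$ and $|\lambda|\le C$.

For inputs $a\ne b$, let $\omega_l$ be the state representing $(h^l(a),h^l(b))$, with distance $r_l>0$. Since $\Cov_\mu(\bar f,f_0)^2\le\Var_\mu(\bar f)$,
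\begin{equation}\label{eq:cov}
\E\,\Cov_\mu(\bar f,f_0)^2\le C\sup_{a\neq b}\E r_L^2 .
\end{equation}
We may assume that $L$ is large, and we distinguish three cases.

\medskip\noindent{\bf Near the edge: $\lambda^2L\le\log L$.} Here $\Omega\le2\log L$, so a polynomial bound suffices. Bounds of this type for martingales appear in \citet{gurel}; we give a direct proof. Let $G=g_1(s)$ and $D=G-g_1(s')$. Then $|D|\le2\sqrt G|\delta|+\delta^2$, and $tD\le2t\sqrt G\delta_-\le t^2G+\delta_-^2$ for $t>0$. Lemma~\ref{lem:inc}(b) gives $\E[(\delta^2+\delta^4)e^{\delta_-^2}]\le C$. From $e^x\le1+x+x^2e^{x_+}$ and \eqref{eq:g1}, we obtain
\[
\E e^{tD}\le1-ct+Ct\lambda^2G+Ct^2(1+G)e^{t^2G}\le\exp(-c_1t+C_1t^2G)
\]
whenever $\lambda^2\le t\le t_1$, for a small constant $t_1\le1/(2C_1)$. The numbers $t_j=t_1/j$ satisfy $t_j-C_1t_j^2\ge t_{j+1}$. Hence, if $t_j\geq\lambda^2$,
\[
\E e^{-t_jg_1(s')}\le e^{-c_1t_j}e^{-t_{j+1}g_1(s)} .
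\]
We iterate this backwards from layer $L$, for $j$ from $j_0=\lceil L^{1/4}\rceil$ to $\lfloor L^{1/2}\rfloor$. This is allowed because $t_1L^{-1/2}\ge\lambda^2$ for large $L$, and it gives $\E e^{-t_{j_0}g_1(s_L)}\le CL^{-c}$. By Markov's inequality, $\Prob(s_L\le\sqrt{j_0})\le CL^{-c}$. Therefore $\E r_L^2\le CL^{-c}+Ce^{-2\sqrt{j_0}}$, and we conclude by \eqref{eq:cov}.

\medskip\noindent{\bf Ordered phase: $\lambda<0$ and $\lambda^2L>\log L$.} Here $\Omega\le2\lambda^2L$. By \eqref{eq:g2} and Lemma~\ref{lem:inc}, for $0<p\le1/2$,
\[
\E e^{-pg_2(s')}\le(1-cp|\lambda|+Cp^2)e^{-pg_2(s)} .
\]
If $p$ is a small constant multiple of $|\lambda|$, the factor is at most $1-c\lambda^2$. Since $r^2\le Ce^{-pg_2(s)}\le C$, we get $\E r_L^2\le Ce^{-c\lambda^2L}$, and we conclude by \eqref{eq:cov}.

\medskip\noindent{\bf Chaotic phase: $\lambda>0$ and $\lambda^2L>\log L$.} Again $\Omega\le2\lambda^2L$. Let $P$ be the transition kernel on states with $r>0$. Let $V=e^{pg_3(s)}$, where $p\le1/2$ is a small constant multiple of $\lambda$. The constants in \eqref{eq:V}--\eqref{eq:cross} do not depend on this multiple. The function $g_3$ is increasing and $C$-Lipschitz on the range of $s$, and $c\le V\le Cr^{-1/2}$. By \eqref{eq:g3} and Lemma~\ref{lem:inc},
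\begin{equation}\label{eq:V}
PV\le(1-p\lambda/2)V\quad\text{on }\{s\ge0\},\qquad PV\le(1+Cp)V\quad\text{everywhere}.
\end{equation}

We couple two copies of the chain. Let $\omega,\tilde\omega$ be states with $\zeta=\tilde s-s\ge0$, so that $\tilde r/r\asymp e^{-\zeta}$. The next state is a fixed function of $(y,w)$, where $w=rz$. By \eqref{eq:dens}, on the set $\{|y|\le1,|w|\le\tilde r\}$ the density of $(y,w)$ is at least $cr^{-N}$ from either starting state. Let $\nu$ be the image of half of this common minorant. Then $2\nu\le P(\omega,\cdot)$ and $2\nu\le P(\tilde\omega,\cdot)$, and $ce^{-N\zeta}\le\nu(1)\le1/2$. Under $\nu$ the new distance is at most $\tilde r$, so the new value of $s$ is at least $\tilde s-C$. Thus
\begin{equation}\label{eq:gain}
\nu(V)\ge ce^{-N\zeta}V(\tilde\omega).
\end{equation}

Next let $\omega',\tilde\omega'$ be independent steps from $\omega,\tilde\omega$, and let $\Upsilon=(\delta+\tilde\delta_--\zeta)_+$. Both $s'-\tilde s'$ and $s'-\tilde s$ are at most $\Upsilon$, so $(V(\omega')-V(\tilde\omega'))_+\le Cp\Upsilon e^{Cp\Upsilon}V(\tilde\omega)$. By Lemma~\ref{lem:inc}(b), for $t>0$,
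\[
\Prob(\Upsilon\ge t)\le Ce^{-N(\zeta+t)}\E e^{N\tilde\delta_-}\le Ce^{-N(\zeta+t)}.
\]
Hence, for small $p$,
\begin{equation}\label{eq:cross}
\E\big(V(\omega')-V(\tilde\omega')\big)_+\le Cpe^{-N\zeta}V(\tilde\omega).
\end{equation}

Define a sub-Markov kernel on pairs of states by
\[
\bar P\big((\omega,\tilde\omega),\cdot\big)=\frac{(P(\omega,\cdot)-\nu)\otimes(P(\tilde\omega,\cdot)-\nu)}{1-\nu(1)}\le2P(\omega,\cdot)\otimes P(\tilde\omega,\cdot),
\]
and symmetrically when $\tilde s<s$. Let $\bar V(\omega,\tilde\omega)=\max(V(\omega),V(\tilde\omega))=V(\tilde\omega)+(V(\omega)-V(\tilde\omega))_+$. The bounds \eqref{eq:gain} and \eqref{eq:cross} carry the same factor $e^{-N\zeta}$, so for small $p$
\[
\bar P\bar V(\omega,\tilde\omega)\le PV(\tilde\omega)-\nu(V)+Cpe^{-N\zeta}V(\tilde\omega)\le PV(\tilde\omega)-ce^{-N\zeta}V(\tilde\omega).
\]
If $\tilde s\ge0$, we use the first bound in \eqref{eq:V}. If $\tilde s<0$, then $\zeta\le C$ and we use the second. In both cases $\bar P\bar V\le(1-c\lambda^2)\bar V$.

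For a function $G$ with $|G|\le1$, the difference $PG(\omega)-PG(\tilde\omega)$ is the integral of $G(\omega')-G(\tilde\omega')$ against $\bar P$. Iterating,
\[
|P^lG(\omega)-P^lG(\tilde\omega)|\le2\bar P^l1(\omega,\tilde\omega)\le Ce^{-c\lambda^2l}\big(r^{-1/2}+\tilde r^{-1/2}\big).
\]
Take $G(\omega)=\E[\bar f(a)\bar f(b)\mid\omega_L=\omega]$, which does not depend on $(a,b)$, and fix a reference state $\tilde\omega$. By \eqref{eq:small} for the first layer, $\E r_1^{-1/2}\le C|a-b|^{-1/2}$. Therefore
\[
\big|\E[\bar f(a)\bar f(b)]-P^{L-1}G(\tilde\omega)\big|\le Ce^{-c\lambda^2L}|a-b|^{-1/2}.
\]
We integrate against $(f_0(a)-\mu(f_0))(f_0(b)-\mu(f_0))\,\mu(da)\mu(db)$. The constant $P^{L-1}G(\tilde\omega)$ contributes zero, and $|a-b|^{-1/2}$ is integrable because $\mu$ has a bounded density. This gives $\E\,\Cov_\mu(\bar f,f_0)^2\le Ce^{-c\lambda^2L}$. \qed

\subsection{Lower bound on the prior mass: proof of Proposition~\ref{prop:rich}}

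The proof uses three lemmas. The first two show that a block of any length can copy a small signal at a cost of order $\Omega$. The third computes the signal.

Consider consecutive layers $(W_l,B_l)$ with $N$ inputs and outputs, a point $h_0\in\mathcal H$ and a unit vector $u_0$. Let $h_l$ be the orbit of $h_0$, let $J_{i,l}$ be the Jacobian at $h_i$ of layers $i+1,\dots,l$, and let $\gamma_l=|J_{0,l}u_0|$.

\begin{lemma}\label{lem:exc}
There is $\Lambda$ with $L\le\Lambda\le e^{C\Omega}$ such that, for all $h_0$, $u_0$ and $0\le m\le L$, the following hold together with probability at least $e^{-C\Omega}$:\\
(a) $\max_{l\le m}\gamma_l\le C$ and $\gamma_m\ge c$;\\
(b) $\|W_l\|\le\Lambda$, $\gamma_{l-1}\le\Lambda\gamma_l$ and $\|J_{i,l}\|\le\Lambda\gamma_l/\gamma_i$ for all $0\le i<l\le m$.
\end{lemma}

\begin{proof}
{\bf One block.} Let $x_l$ be the chain with $r=0$, and let $S_l=\log\gamma_l+\psi(x_l)-\psi(x_0)$. Its increments are the variables $-\delta$ of Lemma~\ref{lem:inc}. Thus $S_l-\lambda l$ is a martingale whose increments have bounded conditional exponential moments and conditional variances $v(x_{l-1})\in[c,C]$. We claim that there is an integer $t_0$ such that, for all $\theta$ and $x_0$,
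\begin{equation}\label{eq:tube}
\Prob\Big(\max_{l\le t}\big|S_l-bl/\sqrt t\big|\le\sqrt t/10\Big)\ge c\qquad\text{if }t\ge t_0,\ \lambda^2t\le1,\ |b|\le1 .
\end{equation}
Otherwise this probability tends to zero along a sequence of values of $(t,\theta,x_0,b)$ with $t\to\infty$. Passing to a subsequence, $b$ and $\lambda\sqrt t$ converge, and $\pi(v)\to\sigma^2>0$. By the uniform Doeblin bound, $t^{-1}\sum_{l<\tau t}v(x_l)\to\sigma^2\tau$ in $L^2$ for every $\tau\in[0,1]$.

We now use the martingale invariance principle \citep[Theorem~3.2]{helland}. It states that if an array of martingale differences satisfies the conditional Lindeberg condition, and its accumulated conditional variance at each time $\tau$ tends in probability to $\sigma^2\tau$, then its partial sums converge weakly to $\sigma$ times a Brownian motion. The Lindeberg condition follows from the exponential moments. So $S_{\lfloor\tau t\rfloor}/\sqrt t$ converges to a Brownian motion with drift and positive variance. This process stays in any open tube around a line through the origin with positive probability, a contradiction. This proves \eqref{eq:tube}.

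{\bf Property (a).} Suppose first that $\min(m,\lambda^{-2})<8t_0$, so that $m\le C\Omega$. Given $\gamma_{l-1}\in[1/2,2]$, we have $\gamma_l\in[1/2,2]$ as soon as $|y|$ is small and $1\le\gamma_{l-1}|z|\le2$. This has probability at least $c$ by \eqref{eq:dens}. Hence (a) has probability at least $c^m\ge e^{-C\Omega}$.

Otherwise, let $t_*$ be the largest number of the form $2^it_0$ with $8t_*\le\min(m,\lambda^{-2})$. Split the $m$ layers into blocks of lengths $t_0,2t_0,\dots,t_*$, followed by blocks with lengths in $[t_*,2t_*]$, followed by blocks of lengths $t_*,\dots,2t_0,t_0$. This is possible because the two ends use at most $m/2$ layers. There are at most $C(\log m+m/t_*)\le C\Omega$ blocks, and consecutive lengths differ by a factor of at most $2$.

In a block of length $t$, we require $S$ to stay within $\sqrt t/10$ of the segment joining its value at the start of the block to $-\sqrt t$. Every block after the first then starts in $[-1.6\sqrt t,-0.6\sqrt t]$. So \eqref{eq:tube} applies to every block, and $S$ is negative after the first block. By the Markov property, all the requirements hold with probability at least $e^{-C\Omega}$. They imply $\max_lS_l\le\sqrt{t_0}/10$ and $S_m\ge-1.1\sqrt{t_0}$, which gives (a) because $\psi$ is bounded.

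{\bf Property (b).} We have $\Prob(\|W_l\|>\sqrt\Lambda)\le C/\sqrt\Lambda$, and $\Prob(\gamma_{l-1}>\Lambda\gamma_l)\le C/\Lambda$ by \eqref{eq:small}. Let $(y,z)$ refer to layer $i+1$. Then $J_{i,l}=\Gamma W_{i+1}$ and $\gamma_l/\gamma_i=|\Gamma z|$, where $\Gamma=J_{i+1,l}\,\mathrm{diag}(\phi'(y))$ depends only on $y$ and on the later layers. Condition on these and on the earlier layers, so that $z$ is Gaussian with covariance $\varsigma^2I$. Projecting $z$ on a top right singular vector of $\Gamma$ gives $\Prob(|\Gamma z|<\|\Gamma\|/\sqrt\Lambda)\le C/\sqrt\Lambda$. Since $\|J_{i,l}\|\le\|\Gamma\|\|W_{i+1}\|$, a union bound shows that (b) fails with probability at most $CL^2/\sqrt\Lambda$. Recall that $\Omega\geq\log L$. If $\Lambda=e^{C'\Omega}$ with $C'$ large, this is less than half of our lower bound for (a).
\end{proof}

\begin{lemma}\label{lem:copy}
There is a constant $\eta_0>0$ with the following property. Let $0<\eta\le\eta_0$, and let $\Phi:\mathcal H\to\mathcal H$ be the map computed by $D$ consecutive layers, where $2\le D\le L$. Let $\mathbf e$ be the first basis vector. With probability at least $\eta^Ce^{-C\Omega}$,
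\[
|\mathbf e\cdot\Phi(h)-\mathbf e\cdot h|\le C\eta^{3/2}\qquad\text{for all }h\in\mathcal H\text{ with }|\mathbf e\cdot h|\le\eta .
\]
\end{lemma}

\begin{proof}
Let $T=\min(D-2,\lceil20\log\Lambda\rceil)$ and $m=D-2-T$. We use one contracting layer $(W,B)$, then $m$ free layers, then $T$ amplifying layers, and one final layer. The free and amplifying layers are numbered $1,\dots,m+T$. We take $h_0=\phi(B)$ and $u_0=\mathbf e$, and impose the following conditions in order.
\begin{enumerate}
\item The bias satisfies $|B|\le1$, and the free layers satisfy the conclusions of Lemma~\ref{lem:exc}.
\item For each amplifying layer, $\|W_l-2I\|$ and $|W_lh_{l-1}+B_l|$ are below a small constant, chosen so that $\|J_{l-1,l}-2I\|\le0.1$. This has conditional probability at least $c^T$.
\item Let $\hat u$ be the direction of $J_{0,m+T}\mathbf e$. The weights and the bias of the first neuron of the final layer are within $\eta^2$ of $\hat u$ and $-\hat u\cdot h_{m+T}$. This has conditional probability at least $\eta^C$.
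\item With $\rho=\eta/\gamma_{m+T}$, we have $\big\|W-\frac{\rho}{\eta\,\phi'(\mathbf e\cdot B)}\mathbf e\mathbf e^{\top}\big\|\le\rho^2$.
\end{enumerate}
Neither $\rho$ nor the first three conditions involve $W$. These conditions give $c\eta\,2.1^{-T}\le\rho\le C\eta\,1.9^{-T}$. So the target matrix in the fourth condition is bounded, and this condition has conditional probability at least $(c\rho^2)^{N^2}$. Since $T\le C\Omega$, the four conditions hold with probability at least $\eta^Ce^{-C\Omega}$.

Assume that they hold, and let $g=\mathbf e\cdot h/\eta\in[-1,1]$. Write the image of $h$ after the contracting layer and $l$ further layers as $h_l+gv_l+e_l$, where $v_l=\rho J_{0,l}\mathbf e$. By Taylor's formula,
\[
|e_0|\le C\rho^2,\qquad|e_l-J_{l-1,l}e_{l-1}|\le C\|W_l\|^2\big(|v_{l-1}|+|e_{l-1}|\big)^2 .
\]
We claim that $|e_m|\le|v_m|^{3/2}$ if $\eta_0$ is small. This is clear if $m=0$. If $m>0$, then $T\ge20\log\Lambda$, so $\rho\le C\eta\Lambda^{-10}$. Let $l\le m$ and suppose that $|e_i|\le|v_i|$ for all $i<l$. By Lemma~\ref{lem:exc} and $m\le\Lambda$,
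\[
|e_l|\le C\Lambda\gamma_l\rho^2+C\sum_{i=1}^l\frac{\Lambda\gamma_l}{\gamma_i}\,\Lambda^2\rho^2\gamma_{i-1}^2\le C\Lambda^5\rho\,|v_l|\le C\sqrt{\eta\rho}\,|v_l| .
\]
This closes the induction. Since $|v_m|\ge c\rho$, it also proves the claim.

In the amplifying layers, $1.9|v_{l-1}|\le|v_l|\le\eta$. The bound $|e_l|\le|v_l|^{3/2}$ is preserved there, because $1.9^{3/2}>2.6$ and so
\[
2.1|v_{l-1}|^{3/2}+C|v_{l-1}|^2\le(1.9|v_{l-1}|)^{3/2}
\]
for small $\eta_0$. Hence $v_{m+T}=\eta\hat u$ and $|e_{m+T}|\le\eta^{3/2}$. The first neuron of the final layer returns $\phi(\eta g+O(\eta^{3/2}))=\mathbf e\cdot h+O(\eta^{3/2})$.
\end{proof}

From now on $\eta=2^{-j}$ for an integer $j\geq 1$. To \emph{prescribe} a layer is to require all its parameters to be within $\eta^3$ of given values bounded by $C$. This has probability at least $\eta^C$. As the inputs of a layer are bounded, the tolerance changes each pre-activation by $O(\eta^3)$. The next lemma is a quantitative version of the register construction of \citet{kidger}, with bounded weights.

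\begin{lemma}\label{lem:poly}
Let $1\le k\le d$ and $N\ge k+6$, and let $U$ be a linear map sending $[-1,1]^d$ into $[-1,1]^k$. Let $\mathcal P$ be a polynomial of degree at most $m$ in each variable, where $m\ge2$, with $|\mathcal P|\le1$ on $[-1,1]^k$. There is a constant $C_2$ such that, if $\eta\le m^{-C_2}$, one can prescribe the first $D\le Cm^kj^2$ layers so that
\[
|\mathbf e\cdot h^D(a)-\eta\mathcal P(Ua)|\le\eta^{3/2}\qquad\text{for all }a\in[-1,1]^d .
\]
\end{lemma}

\begin{proof}
We use $k+4$ neurons as registers and two as spare neurons. We write the values of the registers as $\eta w$, with $w\in[-2,2]^{k+4}$. An \emph{instruction} replaces $w$ by an affine function of $(w,w_iw_{i'})$ with bounded coefficients, for one pair of indices $(i,i')$.

{\bf One instruction.} We show that $j+3$ prescribed layers execute an instruction with an error $O(\eta)$ in $w$. The first $j+2$ of them copy the registers, with an error $O(\eta^3)$ per layer. Choose $\tau_0$ with $\phi''(\tau_0)\ne0$. In the first layer, the spare neurons compute $\phi(\tau_0+\eta w_i\pm\eta w_{i'})$. Their difference is
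\[
2\phi'(\tau_0)\eta w_{i'}+2\phi''(\tau_0)\eta^2w_iw_{i'}+O(\eta^3).
\]
So in the second layer a spare neuron can compute $\eta^2w_iw_{i'}+O(\eta^3)$. The next $j$ layers apply $t\mapsto\phi(2t)$ to this neuron. Compared with exact doubling, each of them at most doubles the current error and adds $O(\eta^3)$. The result is $\eta w_iw_{i'}+O(\eta^2)$. The last layer forms the required affine combination, with a total error $O(\eta^2)$ in $\eta w$.

{\bf The program.} The first layer of the network loads $x=Ua$ into $k$ registers, with an error $O(\eta)$, and sets the other four to zero. These four hold a sum (in the first neuron), a product and a pair. Expand $\mathcal P=\sum_{\mathbf i}c_{\mathbf i}T_{i_1}(x_1)\cdots T_{i_k}(x_k)$ in Chebyshev polynomials, so that $|c_{\mathbf i}|\le2^k$. Let $Z_0$ be the smallest power of two that is at least $2^k(m+1)^k$.

The identities $T_{2i}=2T_i^2-1$ and $T_{2i+1}=2T_iT_{i+1}-T_1$ turn the pair $(T_i,T_{i+1})$ into either $(T_{2i},T_{2i+1})$ or $(T_{2i+1},T_{2i+2})$ in two instructions, the odd index being computed first. Starting from $(T_0,T_1)$, we thus reach any $T_i$ with $i\le m$ in $O(\log m)$ instructions. For each $\mathbf i$, we reset the product register to $c_{\mathbf i}/Z_0$, multiply it by the $k$ factors, each computed afresh, and add it to the sum. At the end we double the sum $\log_2Z_0$ times. This takes $I\le Cm^k\log m$ instructions, and in exact arithmetic all registers stay in $[-1,1]$.

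{\bf Errors.} The registers holding $x$ are only copied, so their error is at most $CI\eta$. Each term is computed from them by $O(\log m)$ instructions, each of which is $C$-Lipschitz on $[-2,2]^{k+4}$. So each term has error at most $m^C\eta$. These errors are added and finally multiplied by $Z_0$. All errors are therefore at most $m^C\eta\le\sqrt\eta$ if $C_2$ is large. By induction, this also shows that $w$ never leaves $[-2,2]^{k+4}$. The number of layers is $1+I(j+3)\le Cm^kj^2$.
\end{proof}

\noindent{\bf Proof of Proposition~\ref{prop:rich}.} It remains to bring the signal back to unit size with bounded weights. This distorts it, so we compensate in advance. Koenigs' theorem \citep[Theorem~8.2]{milnor} states that an analytic map fixing $0$, whose derivative there has modulus different from $0$ and $1$, is conjugate near $0$ to its linear part by a unique analytic map tangent to the identity. Applied to $t\mapsto\phi(2t)$, it gives a real analytic $\Psi$ with
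\[
\Psi(0)=0,\qquad\Psi'(0)=1,\qquad\Psi(2t)=\phi(2\Psi(t))\quad\text{near }0 .
\]
Choose $\tau\le1/3$ such that this equation holds and $\Psi'>0$ on $[-3\tau,3\tau]$. Choose $b_0$ such that $[-1,1]\subset b_0\Psi([-\tau,\tau])$.

Write $f_0=g_0\circ U$, with $k=d$ and $U=I$ for a general continuous $f_0$, and let $G=\Psi^{-1}(g_0/b_0)$. Let $\epsilon_1=c\epsilon\le\tau$. By the Weierstrass theorem, there is a polynomial $\mathcal P$ of some degree $m\geq 2$ in each variable with $\|\mathcal P-G\|_\infty\le\epsilon_1$. Let $j$ be the smallest integer with $\eta=2^{-j}\le\min(\eta_0,\epsilon_1^2,m^{-C_2})$. We split the network into three parts.

We prescribe the first $D$ layers as in Lemma~\ref{lem:poly}. The first neuron then holds $\eta g(a)$, where $|g-G\circ U|\le2\epsilon_1$, so $|g|\le3\tau\le1$. We apply Lemma~\ref{lem:copy} to the next $L-D-j$ layers, after which the first neuron holds
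\[
\eta g+O(\eta^{3/2})=\Psi(2^{-j}g)+O(\eta^{3/2}).
\]
We prescribe the last $j$ hidden layers to apply the $2$-Lipschitz map $t\mapsto\phi(2t)$ to this neuron, and the output layer to multiply it by $b_0$. Then $f=b_0\Psi(g)+O(\sqrt\eta)=f_0+O(\epsilon_1)$ uniformly. Hence $\|f-f_0\|_\infty\le\epsilon$ if the constant in $\epsilon_1$ is small.

The three parts are independent, so this event has probability at least $\eta^{C(D+j)}e^{-C\Omega}$. The first claim follows with $K=Cm^kj^3$, which also ensures that $L-D-j\ge2$ when $L\ge K$.

If $f_0\in\mathcal F(\beta,k)$, then $\|G\|_{C^\beta}\le C_\beta$ because $\Psi^{-1}$ is smooth. By Jackson's theorem \citep[see][]{bagby}, polynomials of degree $m$ approximate $G$ uniformly within $C_\beta m^{-\beta}$. So we can take $m\le C_\beta\epsilon^{-1/\beta}$ and $j\le C_\beta\log(2/\epsilon)$. \qed

\subsection{From the prior to the posterior: proofs of Propositions~\ref{prop:main}, \ref{prop:rate} and \ref{prop:select}}\label{app:post}

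{\bf Proof of Proposition~\ref{prop:main}(i).} Write $\Pi=\Pi_\theta$. Let $\Pi'$ be any data-dependent law of the weights with $\mathrm{KL}(\Pi'\|\Pi_n)\le\mathrm{KL}(\Pi\|\Pi_n)$. This covers $\Pi'=\Pi_n$. By the data processing inequality, used in the same way by \citet{harel}, it also covers the dynamics in the remark after Proposition~\ref{prop:main}. Up to a term that does not depend on $\Pi'$, we have $\mathrm{KL}(\Pi'\|\Pi_n)=\mathrm{KL}(\Pi'\|\Pi)+\alpha\Pi'(\mathcal L_n)$. Since $\mathcal L_n\ge0$ and $\phi$ is bounded,
\begin{equation}\label{eq:kl}
\E\,\mathrm{KL}(\Pi'\|\Pi)\le\E\,\Pi(\mathcal L_n)\le Cn .
\end{equation}
Let $G=|\Cov_\mu(\bar f,f_0)|\in[0,1]$. The variational formula for the relative entropy gives, for $t>0$,
\[
t\,\Pi'(G)\le\mathrm{KL}(\Pi'\|\Pi)+\log\Pi(e^{tG})\le\mathrm{KL}(\Pi'\|\Pi)+\log\big(1+e^t\Pi(G)\big).
\]
By Proposition~\ref{prop:forget}, the last term is bounded for $t=c\Omega$ with $c$ small. Hence $\E\,\Pi'(G)\le Cn/\Omega$. For $\hat f=\Pi'(\bar f)$, we conclude from
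\[
\|\hat f-f_0\|_\mu^2\ge\Var_\mu(f_0)-2\Cov_\mu(\hat f,f_0)\ge\Var_\mu(f_0)-2\Pi'(G).
\]

{\it ReLU and Hard-Tanh.} For ReLU, a layer $l\ge2$ vanishes identically if all its parameters are negative. For Hard-Tanh, it is constant if its weights are at most $1/N$ in modulus and its biases exceed $2$. These events are independent across layers, so $\Pi(G)\le Ce^{-cL}$. Using the last hidden layer and the output layer, we also get $\Pi(\|f\|_\infty\le1)\ge c$. Hence $\E\,\mathrm{KL}(\Pi_n\|\Pi)\le-\E\log\Pi(e^{-\alpha\mathcal L_n})\le Cn$, which replaces \eqref{eq:kl}. The same argument with $t=cL$ gives $\Risk\ge\Var_\mu(f_0)-Cn/L$. \qed

\medskip\noindent{\bf Proof of Proposition~\ref{prop:main}(ii).} For $\alpha<1$, the argument is that of \citet{zhang} and \citet{bpy}. Let $\Pi$ be any prior, let $\ell_n=\mathcal L_n-\frac12\sum_i\xi_i^2$, and let
\[
H=n\epsilon^2/2-\log\Pi(\|f-f_0\|_\infty\le\epsilon).
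\]
We have $\E\ell_n=n\|f-f_0\|_\mu^2/2$. Restricting the integral to the ball and using Jensen's inequality gives $-\E\log\Pi(e^{-\alpha\ell_n})\le H$. For a function $\Xi$ of the parameters and the data, two more applications of Jensen's inequality give
\begin{equation}\label{eq:pac}
\E\,\Pi_n(\Xi)\le\E\log\Pi_n(e^\Xi)\le H+\log\Pi\big(\E e^{\Xi-\alpha\ell_n}\big).
\end{equation}
For $0<t\le1$, define $\mathcal D_t=-\log\mu\big(e^{-t(f-f_0)^2}\big)$. Since $(\bar f-f_0)^2\le\min((f-f_0)^2,4)$ and $1-e^{-x}\ge x/5$ on $[0,4]$, we have $\mathcal D_t\ge t\|\bar f-f_0\|_\mu^2/5$. Let $\bar\Risk=\E\,\Pi_n(\|\bar f-f_0\|_\mu^2)$, so that $\Risk\le\bar\Risk\le4$.

If $\alpha<1$, then $\E e^{-\alpha\ell_n}=e^{-n\mathcal D_t}$ with $t=\alpha(1-\alpha)/2$. Taking $\Xi=n\mathcal D_t$ in \eqref{eq:pac} gives $\bar\Risk\le CH/n$.

If $\alpha=1$, take $\Xi=n\mathcal D_{t/(1+2t)}-t\sum_i\xi_i^2$ with $0<t\le1$. For real $b$,
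\[
\E e^{b\xi_1-b^2/2-t\xi_1^2}=(1+2t)^{-1/2}e^{-tb^2/(1+2t)},
\]
so $\E e^{\Xi-\ell_n}=(1+2t)^{-n/2}$. Then \eqref{eq:pac} gives
\[
nt\bar\Risk/15\le H+nt-\tfrac n2\log(1+2t)\le H+nt^2 .
\]
Choosing $t=\sqrt{H/n}$ gives $\bar\Risk\le30\sqrt{H/n}$ when $H\le n$, and this bound is trivial when $H>n$.

By Proposition~\ref{prop:rich}, $H\le n\epsilon^2/2+K+C\Omega$, which proves (ii). Finally, (i) gives $n^*\ge c(\Var_\mu(f_0)-\Risk_0)\Omega$. Part (ii), with $\epsilon$ a small multiple of $\Risk_0$, gives $n^*\le C(K+\Omega)/\Risk_0^2$, and $K\le\Omega$ for large $L$. \qed

\medskip\noindent{\bf Proof of Proposition~\ref{prop:rate}.} Take $\epsilon=(\log^3n/n)^{\beta/(2\beta+k)}$. By Proposition~\ref{prop:rich}, $K\le C_\beta n\epsilon^2$, which is at most $n\le L$ for large $n$. The result follows from Proposition~\ref{prop:main}(ii). \qed

\medskip\noindent{\bf Proof of Proposition~\ref{prop:select}.} Let $\Pi$ be the joint prior of $\theta$ and the weights, and fix $\theta_*\in\Theta\cap\EOC_N$. The set $\{|\theta-\theta_*|\le L^{-1/2}\}$ has prior mass at least $c/L$. On this set $\Omega\le C\log L$, because $\lambda_N$ is Lipschitz. By Proposition~\ref{prop:rich},
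\[
H\le n\epsilon^2/2+K+C\log L .
\]
The proof of Proposition~\ref{prop:main}(ii) applies to any prior, so (i) follows.

Under the assumptions of (ii), letting $\epsilon\to0$ slowly gives $H=o(n)$, and so $\bar\Risk\to0$. Let $v_0=\Var_\mu(f_0)$ and
\[
\mathcal A=\big\{\lambda_N(\theta)^2L>n,\ \|\bar f-f_0\|_\mu\le v_0/2\big\}.
\]
On $\mathcal A$ we have $\Omega>n$ and $\Cov_\mu(\bar f,f_0)\ge v_0/2$. Proposition~\ref{prop:forget} is uniform in $\theta$, so Markov's inequality gives $\Pi(\mathcal A)\le Cv_0^{-2}e^{-c_2n}$ for a constant $c_2>0$. We take $\Xi=c_2n\mathbf 1_{\mathcal A}$ in \eqref{eq:pac}. Since $\E e^{-\alpha\ell_n}\le1$,
\[
c_2n\,\E\,\Pi_n(\mathcal A)\le H+\log(1+Cv_0^{-2})=o(n).
\]
Therefore $\E\,\Pi_n(\lambda_N(\theta)^2L>n)\le\E\,\Pi_n(\mathcal A)+4\bar\Risk/v_0^2\to0$. The last claim follows because the continuous function $|\lambda_N|$ is bounded away from zero on $\Theta$ outside any open neighbourhood of $\EOC_N$. \qed

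\end{document}
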